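# Agnostic Reinforcement Learning and Polynomial-Time Automata Learning in Smoothed Partially Observable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient learning in large partially observable systems usually rests on two assumptions: observations reveal the hidden state, and a given function class is realizable. We show that one small random perturbation, drawn once and shared by all time steps, can replace both.

Take any time-homogeneous POMDP whose latent transition has rank $d$, and perturb only its initial distribution and mean reward, at scale $\sigma$. Given an arbitrary class $\Psi$ of observation encoders with $Y$ codes, we compete with the best full-history policy built on $\Psi$ using $\mathrm{poly}(d,A,Y,H,1/\sigma,1/\epsilon)\ln(2|\Psi|)$ episodes. No observability, critic or model class is needed. Given a realizable model class, we compete with the globally optimal policy.

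The same method gives a computational result. Every smoothed probabilistic automaton, including nondeterministic ones over a binary alphabet, is learnable in total variation in polynomial time from independent samples.

## 1 Introduction

Reinforcement learning with large observation spaces and hidden state is intractable in the worst case. Uehara, Sekhari, Lee, Kallus and Sun [USL+22] asked whether one can nevertheless learn the best memory-based policy in a given class. Their actor-critic framework does so when a second class contains a *value link function* for every policy. In their examples these functions exist because the system is observable or decodable.

Neither observability nor realizability can simply be dropped. Without observability, a tabular POMDP can require exponentially many episodes [KAL16, JKKL20]. Without realizability, so can a fully observed low-rank MDP [SDM+21]. Even with no actions, hidden state can encode noisy parity [KMR+94, MR05]. These hard instances rely on exact coincidences that keep intermediate progress invisible. We therefore ask:

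> *Does a small random perturbation make partially observable systems learnable, with no observability and no realizability?*

We answer yes in three settings, summarized in Table 1. All three are time-homogeneous, so the randomness is not refreshed from step to step.

**Agnostic learning with unbounded memory.** The learner receives only a class $\Psi$ of maps from observations to $Y$ codes. It competes with every policy that reads its observations through $\Psi$ and remembers all past codes (Theorem 2). This covers any class of deterministic reactive policies or finite-state controllers, and all window policies over codes. The bound does not depend on the memory length or on the numbers of states and observations. Transitions and sensor are worst-case and are not perturbed.

**Global optimality with a model class.** Given a realizable class $\mathcal M$, polynomially many episodes suffice to compete with all history-dependent policies (Theorem 3). For low-rank latent transitions, [USL+22] assume observability and obtain a quasi-polynomial bound.

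**Probabilistic automata in polynomial time.** A probabilistic automaton is a hidden Markov model that can stop. We learn any smoothed automaton in polynomial time, with no condition on rank, determinism, sparsity or alphabet size (Theorem 4).

| Setting | Learner is given | Perturbed | Guarantee |
|---|---|---|---|
| Low-rank POMDP | any encoder class | start, mean reward | best policy over the class, polynomially many episodes |
| Low-rank POMDP | realizable model class | start, mean reward | global optimum, polynomially many episodes |
| Probabilistic automaton | independent strings | start, transitions, stopping | total variation, polynomial time |

*Table 1: Summary of results.*

Two ideas drive the proofs. First, at a typical parameter value, the derivatives of an observable low-rank function are close to short products of its own slices. These derivatives describe the hidden state. Second, errors in these approximations can be made to multiply. This offsets the loss in the first step and stops error from compounding over the horizon.

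### 1.1 Related Works

**Online RL for POMDPs.** Polynomial sample complexity is known for revealing POMDPs and stable predictive state representations [JKKL20, LCSJ22, ZUSL23, CBM23]. Quasi-polynomial time is known under one-step observability [GMR22]. These results need a quantitative condition on what short futures reveal. Our perturbation leaves the sensor and transitions unchanged, so it does not make the observations revealing.

**Agnostic RL.** For low-rank MDPs, exponential dependence on the rank is necessary in the worst case [SDM+21]. Our perturbed initial distribution is a form of the exploratory restart distribution of [KL02]. Such a distribution alone does not make agnostic learning tractable [KLS25].

**Learning hidden Markov models.** Spectral methods need singular-value conditions [MR05, HKZ12]. State-merging methods need determinism and distinguishability [CT04]. The closest work in smoothed analysis [ST04] is [BCPV19]. It recovers the parameters of overcomplete models when the observation dimension is a fixed power of the number of states and the transition matrix is sparse and well conditioned. The generic results of [HGKD16] do not give polynomial conditioning. Arbitrary models can be learned with conditional queries [KKMZ23, LM24], which we do not use.

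**Techniques.** Several tools are borrowed.

- Our gluing formula has the form of the tangent-space projector for tensor trains [LOV15].
- Its second use is a form of doubly robust estimation [JL16].
- For automata we use Richardson iteration, as in space-bounded derandomization [AKM+20], and importance sampling for exponentially long vectors, as in [LM24].
- Maximum-volume bases follow [AK08].
- Lemma 2 is in the spirit of spectral averaging for random operators.

### 1.2 Organization

Section 2 gives the setup and Section 3 the two main tools. Section 4 treats reinforcement learning and Section 5 treats automata. Proofs are in the appendices.

## 2 Preliminary

We consider an episodic POMDP with horizon $H$ and $A$ actions. The state and observation sets are finite but arbitrarily large. At step $h$ the state $s_h$ emits $o_h\sim\mathbb O(\cdot\mid s_h)$, the agent plays $a_h$, and the next state has law
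$$\mathbb T(\cdot\mid s_h,a_h)=\sum_{i=1}^d\phi_i(s_h,a_h)\,\mu_i .$$
Here the $\mu_i$ are distributions and $|\phi_i|\le1$. Every kernel of rank $d$ has this form: take $d$ of its rows of maximum volume.

The initial law is $\sum_i\zeta_i\mu_i$ for a probability vector $\zeta$. The reward $r_h\in[0,1]$ has conditional mean $r_0(s_h,o_h,a_h)+\xi^\top\phi(s_h,a_h)$, where $|r_0|,|\xi_i|\le1$. The learner sees rewards, while policies act on observations and past actions. We write $J(\pi)$ for the expected total reward.

**Assumption 1 (Smoothed start and reward).** Everything except $(\zeta,\xi)$ is fixed arbitrarily. The pair $(\zeta,\xi)$ is drawn once. Each of $\zeta_2,\dots,\zeta_d,\xi_1,\dots,\xi_d$ has density at most $1/\sigma$ conditional on the others, where $\sigma\in(0,1]$.

The learner knows $d$ and $\sigma$, but neither the model nor the draw.

For example, take any POMDP of rank $d-1$ with initial law $\nu$ and mean reward $r$. Put $\mu_1=\nu$, $\phi_1=0$ and $r_0=(1-2d\sigma)r+d\sigma$, with $\sigma\le1/(2d)$. Draw the $2d-1$ numbers independently and uniformly from $[0,\sigma]$. This changes the value of every policy by at most $3d\sigma H$.

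**The function approximation setup.** Let $\Psi$ be a finite class of maps from observations to $[Y]$. At step $h$, a *$\Psi$-policy* chooses $\psi_h\in\Psi$, reads $y_h=\psi_h(o_h)$, and chooses $a_h$. Its choices may depend on all codes and choices so far. When $\Psi$ contains only the identity map, these are all history-dependent policies.

**Additional notation.** A *letter* is a triple $x=(\psi,y,a)$. For a word $w$, let $\pi(w)$ be the product of the probabilities of the choices of $\pi$ along $w$. Let $E_\ell$ be the space of real functions on words of length $\ell$, with $E_0=\mathbb R$ and
$$\|f\|=\max_\pi\sum_w\pi(w)|f(w)| .$$

A *test* is a functional $f\mapsto\sum_w\pi(w)\omega(w)f(w)$ with $|\omega|\le1$. The dual unit ball is the convex hull of the tests. Running two policies in succession shows that a tensor product of tests is a test.

We write $\alpha f$ and $f\beta$ for the results of applying a functional to the first or last letters of $f$. Then
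$$\|f\otimes g\|\le\|f\|\|g\|,\qquad \|\alpha f\|\le\|\alpha\|\|f\|,\qquad\|f\beta\|\le\|f\|\|\beta\| .$$

*Cut $k$*, for $1\le k<\ell$, views $f\in E_\ell$ as a matrix in $E_k\otimes E_{\ell-k}$. For $\|\alpha\|,\|\beta\|\le1$, we call $f\beta$ a *prefix slice*, $\alpha f$ a *suffix slice*, and $\alpha f\beta$ a *middle slice*. All three are called slices, and all are shorter than $f$.

**Lemma 1.**

(a) Every subspace of $E_\ell$ has a basis $p_i$ with $\|p_i\|\le1$, and tests $c_i$ with $c_i(p_j)=\mathbf 1\{i=j\}$.

(b) If $g$ has rank at most $r$ at a cut, then $\|g\|\le r\max_{\|\alpha\|,\|\beta\|\le1}|\langle\alpha\otimes\beta,g\rangle|$ at that cut.

## 3 Regular Pairs and the Gluing Framework

### 3.1 Regular Pairs

**Definition 1.** A pair $f,g\in E_\ell$ is *$(K,\eta)$-regular* if, at every cut and for all functionals $\alpha,\beta$,
$$|\langle\alpha\otimes\beta,g\rangle|\le\frac K\eta\,\big(\|\alpha f\|+\eta\|\alpha\|\big)\big(\|f\beta\|+\eta\|\beta\|\big).$$

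Thus, if a functional on the past and a functional on the future each nearly annihilate $f$, together they nearly annihilate $g$. The pair $(f,f)$ is always $(1,\eta)$-regular. For fixed $f$ and $\eta$, the best constant $K$ is a seminorm of $g$.

**Lemma 2 (Smoothing gives regularity).** Let $f(t)\in E_\ell$ be a polynomial in $t$ of degree at most $D$, where $D\ge1$. Suppose that at each cut it is a sum of $d$ tensor products whose factors are polynomials of degree at most $D$. Let $t$ have density at most $1/\sigma$, and fix $\eta,\delta>0$. With probability at least $1-\delta$, the pair $(f(t),f'(t))$ is $(K,\eta)$-regular with
$$K=64\,\ell D\,d^4(D+1)^4/(\sigma\delta).$$

The constant does not depend on $\eta$, and no singular value of $f$ is bounded below.

### 3.2 Gluing

For $1\le k<\ell$, let $F_k$ act on $E_k$ and $B_k$ act on $E_{\ell-k}$. Put $F_0=B_\ell=1$ and define
$$\mathrm{Glue}(F,B)=\sum_{k=1}^{\ell}F_{k-1}\otimes I\otimes B_k-\sum_{k=1}^{\ell-1}F_k\otimes B_k ,$$
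where the middle $I$ acts on one letter. Telescoping gives
$$I-\mathrm{Glue}(F,B)=\sum_{k=1}^{\ell-1}(F_{k-1}\otimes I-F_k)\otimes(I-B_k).\tag{1}$$

An operator has *size at most $\Lambda$* if it can be written as $h\mapsto\sum_ac_a(h)p_a$ with $\sum_a\|c_a\|\|p_a\|\le\Lambda$.

**Lemma 3 (Gluing).** Let $(f,g)$ be $(K,\eta)$-regular, with both functions of rank at most $r$ at every cut. Let $\Lambda\ge1$. Suppose that $F_k$ and $B_k$ have size at most $\Lambda$. Suppose also that they move each prefix slice, respectively suffix slice, of $f$ at cut $k$ by at most $\Lambda\eta$. Then
$$\|g-\mathrm{Glue}(F,B)g\|\le12\,\ell r^2\Lambda^2K\eta .$$

The operators are built from $f$ alone, yet they reproduce $g$. We will take $f$ observable and $g$ latent.

## 4 Algorithm and Complexity

### 4.1 Algorithm

For a word $w$ of length $\ell$, play its actions and define
$$v_\ell(w)=\mathbb E\big[r_\ell\,\mathbf 1\{\psi_h(o_h)=y_h\text{ for all }h\le\ell\}\big].$$
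Then $J(\pi)=\sum_{\ell\le H}\sum_w\pi(w)v_\ell(w)$, so it suffices to estimate each $v_\ell$ in norm.

An *elementary operator* leaves at most three letters free and divides the remaining positions into blocks of consecutive letters. On each block it applies a map $h\mapsto c(h)p$, where $c$ is a test and $\|p\|\le1$.

Applied to $v_\ell$, such an operator returns the product of the known functions $p$ and a function $C$ of the free letters. We call $C$ the *core*. It is obtained by applying the tests to their blocks of $v_\ell$.

**Algorithm 1.** The input is $\eta>0$. For $\ell=1,\dots,H$:

1. Let $\mathcal D_\ell=\mathrm{Glue}(F,B)$ with $F_k=\mathcal T_k$ and $B_k=\mathcal T_{\ell-k}$.
2. Expand $\mathcal D_\ell$ into elementary operators. Estimate their cores from fresh episodes, giving an estimate $\hat v_\ell$ of $\mathcal D_\ell v_\ell$.
3. For each cut $k$, choose a function within $\eta$ of $\hat v_\ell$ that has rank at most $d$ at that cut. Let $F_k'$ and $B_k'$ be the projections $\sum_ic_i(\cdot)p_i$ from Lemma 1(a) onto its left and right factor spaces. Set $\mathcal T_\ell=\mathrm{Glue}(F',B')$.

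Output a $\Psi$-policy $\hat\pi$ that maximizes $\sum_\ell\sum_w\pi(w)\hat v_\ell(w)$.

### 4.2 Sample Complexity

For a function $e$ of at most three letters, let $|e|_*$ be the sum over their codes of the maximum of $|e|$ over their encoders and actions.

**Assumption 2 (Core estimation).** Any core $C$ can be estimated with $|\hat C-C|_*\le\gamma$, with probability $1-\delta$, from $n(\gamma,\delta)$ episodes.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For a small absolute constant $c$, set
$$\eta=\min\Big\{\frac{\epsilon}{2H},\ \frac{c\,\sigma^2\delta^2}{H^7d^{20}}\Big\}.$$
With probability at least $1-\delta$ over the perturbation and the data, Algorithm 1 outputs a policy that is $\epsilon$-optimal among $\Psi$-policies. The number of episodes is at most
$$8H^4d^4\cdot n\Big(\frac{\eta}{16H^3d^4},\frac{\delta}{16H^4d^4}\Big).$$

### 4.3 Examples

Assumption 2 holds automatically in the next two settings. Write
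$$Q=A^6H^{10}d^{12}\Big(\frac{H^2}{\epsilon^2}+\frac{H^{14}d^{40}}{\sigma^4\delta^4}\Big).$$

**Theorem 2 (Agnostic learning).** Under Assumption 1, for every encoder class $\Psi$, an $\epsilon$-optimal $\Psi$-policy can be learned with probability $1-\delta$ from $\tilde O(QY^6\ln(2|\Psi|))$ episodes.

Three special cases are worth noting.

- For a class $\Pi$ of deterministic reactive policies, take $\Psi=\Pi$ and $Y=A$. This includes agnostic learning in low-rank MDPs.
- For controllers with $k$ memory states, let $\Psi$ contain their rules from an observation to an action and a next memory state. Then $Y=kA$.
- For tabular POMDPs, the identity encoder gives global optimality.

**Theorem 3 (Global optimality).** Suppose Assumption 1 holds and $(\mu,\phi,\mathbb O,r_0)$ belongs to a known finite class $\mathcal M$. A policy that is $\epsilon$-optimal among all history-dependent policies can be learned with probability $1-\delta$ from $\tilde O(Q(d+\ln|\mathcal M|))$ episodes.

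These are sample bounds. Algorithm 1 includes POMDP planning and is not computationally efficient.

## 5 Probabilistic Automata

An automaton has states $[d]$, an alphabet $\mathcal X$ and a start distribution $\zeta$. In state $i$ it emits $x$ and moves to $j$ with probability $M(x)_{ij}$. It stops with the remaining probability $\xi_i$. A string therefore has probability
$$v(x_1\cdots x_\ell)=\zeta^\top M(x_1)\cdots M(x_\ell)\,\xi .$$

**Assumption 3 (Smoothed automaton).** Take $\zeta_2,\dots,\zeta_d$ and the entries of the matrices $M(x)$ as free parameters. For a known letter $x_0$, each $\zeta_i$ with $i\ge2$ and each entry of $M(x_0)$ has density at most $1/\sigma$, conditional on the other free parameters.

For example, start from any automaton, multiply its free parameters by $1-d|\mathcal X|\sigma$, and add independent uniform $[0,\sigma]$ noise to each.

**Theorem 4.** Under Assumption 3, there is an algorithm that uses independent strings and runs in time $\mathrm{poly}(d,|\mathcal X|,1/\sigma,1/\epsilon,1/\delta)$. With probability $1-\delta$ over the perturbation and its own run, it outputs a distribution within total variation distance $\epsilon$ of $v$. The output can be sampled and evaluated in polynomial time.

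Time is counted in real arithmetic with standard matrix decompositions. The theorem is consistent with noisy-parity hardness, because the algorithm draws enough samples to detect the perturbation.

There are no choices in this setting. The norm of Section 2 becomes the $\ell_1$ norm, and tests are functions bounded by one. Lemmas 1–3 apply unchanged.

Two new difficulties arise. A transition parameter acts at every position of the string, so its derivative does not isolate one hidden state. We separate the positions with a renewal series. Also, the estimates in Algorithm 1 become more complicated at every stage. We instead keep a dictionary whose size is independent of the accuracy parameter, and reduce error by Richardson iteration. Appendix C gives the algorithm and proof.

## 6 Summary

One small perturbation makes low-rank POMDPs agnostically learnable and probabilistic automata learnable in polynomial time. The exponents are large, especially in Theorem 4, and the dependence on $1/\delta$ is polynomial.

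We have not resolved two cases. The first is an unperturbed initial distribution. The second is time-homogeneous hidden Markov models that never stop, where our renewal argument does not apply.

## Appendix A: Supplement for Sections 2 and 3

**Proof of Lemma 1.** For (a), fix a basis $h_j$ and choose tests $c_i$ that maximize $|\det(c_i(h_j))|$. The maximum is positive because tests separate points. Let $p_i$ be the dual basis. Cramer's rule gives $|c(p_i)|\le1$ for every test $c$.

For (b), apply (a) to the left factor space of $g$. Then $g=\sum_{i\le r}p_i\otimes c_ig$, and $\|c_ig\|=\max_\beta|\langle c_i\otimes\beta,g\rangle|$. ∎

**Proof of Lemma 2.** Fix a cut and put $n=d(D+1)$. The coefficients of the left factors span a space of dimension at most $n$, and so do those of the right factors. Choose bases $p_i,p_j'$ of these spaces by Lemma 1(a), and write
$$f(t)=\sum_{i,j}Z_{ij}(t)\,p_i\otimes p_j'.$$
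Define
$$S(t)=\begin{pmatrix}0&Z(t)\\Z(t)^\top&0\end{pmatrix},\qquad G(t)=\eta\,(S(t)-\mathrm i\eta I)^{-1}.$$
Since $S$ is real symmetric, $\|G(t)\|_{\rm op}\le1$ for real $t$.

The real and imaginary parts of each entry of $G$ are rational functions of degree at most $4nD$, with values in $[-1,1]$. A nonconstant such function takes each value at most $4nD$ times, so its total variation is at most $8nD$. Summing over entries,
$$\int_{\mathbb R}\|G'(t)\|_{\rm op}\,dt\le64n^3D .$$
By Markov's inequality, $\|G'(t)\|_{\rm op}\le64\ell n^3D/(\sigma\delta)$ with probability at least $1-\delta/\ell$.

Differentiating the inverse gives $S'=-\eta^{-1}(S-\mathrm i\eta I)G'(S-\mathrm i\eta I)$. Hence, for real vectors $a,b$,
$$|a^\top Z'b|\le\eta^{-1}\|G'\|_{\rm op}\,(\|Z^\top a\|_2+\eta\|a\|_2)(\|Zb\|_2+\eta\|b\|_2).$$
Take $a_i=\alpha(p_i)$ and $b_j=\beta(p_j')$. Lemma 1(a) gives $\|a\|_2\le\sqrt n\|\alpha\|$ and $\|Z^\top a\|_2\le\sqrt n\|\alpha f\|$, and likewise for $b$. This proves the inequality at the chosen cut with constant $n\|G'\|_{\rm op}$. A union bound over cuts finishes the proof. ∎

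**Proof of Lemma 3.** Fix $k$, and put $P=F_{k-1}\otimes I-F_k$ and $P'=I-B_k$. Both have operator norm at most $2\Lambda$.

Let $u$ be a prefix slice of $f$ at cut $k$, and consider $((F_{k-1}-I)\otimes I)u$. It is zero if $k=1$. Otherwise it has rank at most $r$ at cut $k-1$. Applying a unit functional to the last letter of $u$ gives a prefix slice at cut $k-1$, so Lemma 1(b) bounds the norm of this function by $r\Lambda\eta$. Therefore $\|Pu\|\le(r+1)\Lambda\eta$.

For unit functionals $\alpha,\beta$ we obtain
$$\|(\alpha P)f\|+\eta\|\alpha P\|\le4r\Lambda\eta,\qquad\|f(\beta P')\|+\eta\|\beta P'\|\le3\Lambda\eta .$$
Regularity gives $|\langle\alpha\otimes\beta,(P\otimes P')g\rangle|\le12r\Lambda^2K\eta$. Apply Lemma 1(b) and sum over $k$ in (1). ∎

## Appendix B: Proofs of Theorems 1–3

**Latent functions.** Let $f_{\ell,i}$ be $v_\ell$ with $r_\ell$ replaced by $\phi_i(s_\ell,a_\ell)$, and put $f_{0,i}=\zeta_i$. Let $b_{\ell,i}$ be $v_\ell$ with initial law $\mu_i$. Define
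$$M_{ij}(\psi,y,a)=\mathbb E_{s\sim\mu_i,\,o\sim\mathbb O(\cdot|s)}[\mathbf 1\{\psi(o)=y\}\phi_j(s,a)].$$
All these functions have norm at most one. For $k\ge0$ and $\ell\ge1$, the factorization of $\mathbb T$ gives
$$v_{k+\ell}=\sum_if_{k,i}\otimes b_{\ell,i},\qquad f_{k+1,j}=\sum_if_{k,i}\otimes M_{ij}.\tag{2}$$
In the same way, each of $v_\ell,f_{\ell,i},b_{\ell,i}$ has rank at most $d$ at every cut. With $\zeta_1=1-\sum_{j\ge2}\zeta_j$, we have
$$f_{\ell,i}=\frac{\partial v_\ell}{\partial\xi_i},\qquad b_{\ell,i}=v_\ell+\sum_{j\ge2}(\mathbf 1\{i=j\}-\zeta_j)\frac{\partial v_\ell}{\partial\zeta_j}.\tag{3}$$

Apply Lemma 2 with $D=1$ to each parameter and each $\ell\le H$. With probability $1-\delta/2$, all pairs $(v_\ell,f_{\ell,i})$ and $(v_\ell,b_{\ell,i})$ are $(K,\eta)$-regular, with $K=O(d^5H^2/(\sigma\delta))$. Condition on this event.

**Proof of Theorem 1.** We show by induction that $\|\hat v_\ell-v_\ell\|\le\eta$.

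*Step 1: the operators $\mathcal T_k$ reproduce the latent functions.* Suppose the claim holds at length $k$. The choice in line 3 of Algorithm 1 is feasible, since $v_k$ qualifies. The chosen function is within $2\eta$ of $v_k$. Its projections have size at most $d$, so they move the slices of $v_k$ by at most $2(1+d)\eta\le4d\eta$.

Lemma 3 with $\Lambda=4d$ gives
$$\|(I-\mathcal T_k)f_{k,i}\|,\ \|(I-\mathcal T_k)b_{k,i}\|\le\eta_1:=192Hd^4K\eta .\tag{4}$$

*Step 2: the bias is quadratic.* Put $\mathcal T_0=1$. By (1) and (2),
$$v_\ell-\mathcal D_\ell v_\ell=\sum_{k=1}^{\ell-1}\sum_{i}\big[(\mathcal T_{k-1}\otimes I-\mathcal T_k)f_{k,i}\big]\otimes\big[(I-\mathcal T_{\ell-k})b_{\ell-k,i}\big].$$
Only lengths below $\ell$ occur. By (2) and (4), the first bracket has norm at most $(d+1)\eta_1$ and the second at most $\eta_1$. The bias is therefore at most $2Hd^2\eta_1^2$, which is at most $\eta/2$ by the choice of $\eta$. For $\ell=1$ it is zero.

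*Step 3: estimation.* Each $\mathcal T_k$ is a signed sum of at most $2Hd^2$ elementary operators with at most one free letter. Hence $\mathcal D_\ell$ is a signed sum of at most $8H^3d^4$ elementary operators.

An error $e$ in a core causes an error of norm at most $|e|_*$. To see this, bound $|e|$ by its maximum over encoders and actions, and expand that bound in indicators of codes. Each resulting tensor product has norm at most one.

Accuracy $\eta/(16H^3d^4)$ per core thus gives total estimation error at most $\eta/2$. This closes the induction. A union bound covers the at most $8H^4d^4$ cores.

Every policy value is now estimated within $H\eta\le\epsilon/2$, so $\hat\pi$ is $\epsilon$-optimal. ∎

**An unbiased estimator of a core.** Suppose there are $t\le3$ free positions. Run the policy of each test on its block, and play uniform actions at the free positions. Let $\omega$ be the product of the tests' weights. For every choice of free letters $(\psi_h,y_h,a_h')$, the variable
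$$A^t\,r_\ell\,\omega\prod_{h\text{ free}}\mathbf 1\{\psi_h(o_h)=y_h,\ a_h=a_h'\}\tag{5}$$
has mean equal to the corresponding entry of $C$. One episode gives a sample for all entries at once.

**Proof of Theorem 2.** A core has at most $(|\Psi|YA)^3$ entries, and $|e|_*\le Y^3\max|e|$. Hoeffding's inequality applied to (5) gives
$$n(\gamma,\delta)=O\big(A^6Y^6\gamma^{-2}\ln(2|\Psi|YA/\delta)\big).$$
Apply Theorem 1. ∎

**Proof of Theorem 3.** Take $\Psi$ to contain only the identity, so that $|e|_*\le\|e\|_1$.

For a fixed member of $\mathcal M$, the core is a linear combination, with coefficients $\zeta_i$ and $\zeta_i\xi_j$, of functions of $\ell_1$ norm at most $A^3$. Put $(\zeta,\xi)$ on a grid. This gives $|\mathcal M|(2dA/\gamma)^{O(d)}$ candidate cores, one of which, $C^\circ$, is within $\gamma/6$ of $C$ in $\ell_1$.

We use the standard minimum-distance estimator. Let $\bar C$ be the empirical mean of (5). Define $\Delta(C')=\max_s|\langle s,C'-\bar C\rangle|$, where $s$ ranges over the signs of differences of two candidates. Let $\hat C$ minimize $\Delta$ over the candidates.

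Each sample of (5) has $\ell_1$ norm at most $A^3$. Hence $\tilde O(A^6(d+\ln|\mathcal M|)/\gamma^2)$ episodes give $\Delta(C)\le\gamma/4$ with the required probability. Then
$$\|\hat C-C^\circ\|_1\le\Delta(\hat C)+\Delta(C^\circ)\le2(\gamma/6+\gamma/4),$$
so $\|\hat C-C\|_1\le\gamma$. Apply Theorem 1. ∎

## Appendix C: Proof of Theorem 4

### C.1 Setup

Put $\kappa=\sigma\delta/(8d)$ and $H=\lceil\kappa^{-1}\ln(4/\epsilon)\rceil$. By Assumption 3, all $\zeta_i$ and $\xi_i$ are at least $\kappa$ with probability $1-\delta/4$. On this event, a string has length at least $H$ with probability at most $\epsilon/4$.

Let $N=\max(N_0,d,|\mathcal X|,H,1/\epsilon,1/\delta)$, and set
$$\lambda=N^{-C_0},\qquad\tau=\lambda^{15}.$$
The absolute constant $C_0$ is fixed at the end. We then take $N_0\ge2$ large enough that $\ln(\lambda^{-240})\le N$.

We write $a\lesssim b$ if $a\le N^cb$ for an absolute constant $c$ that depends neither on $C_0$ nor on the stage of the algorithm. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

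Define
$$m_{ij}(w)=[M(x_1)\cdots M(x_\ell)]_{ij},\qquad b_i=\sum_jm_{ij}\xi_j,\qquad u=\sum_{i,j}\zeta_im_{ij}.$$
Thus $u(w)$ is the probability that the string begins with $w$. We call the $m_{ij}$ *segment functions*. A length subscript denotes restriction to that length. Each of these functions has norm at most one at each length.

Let $(g*h)(w)=\sum_{w=w_1w_2}g(w_1)h(w_2)$. We identify a letter with its indicator function, and $1$ with the indicator of the empty word. Define the renewal series
$$R=\sum_{n\ge0}(x_0*v)^{*n}.$$
The norm $\|R_\ell\|$ is the probability that a renewal process with positive increments visits $\ell$. Hence $\|R_\ell\|\le1$.

### C.2 Approximate Projections

**Lemma 4.** Let $g_1,\dots,g_J$ have $\ell_1$ norm at most $L$, where $L\ge1$, and let $\rho\in(0,1)$. Suppose that for any $c=\mathrm{sign}(\sum_l\theta_lg_l)$ we can obtain a vector $z$ within Euclidean distance $\rho$ of $(c(g_l))_l$.

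With polynomially many such calls and arithmetic operations, we can construct $\Pi=\sum_{a\le n}c_a(\cdot)p_a$ such that:

- $n=O(J\ln(2JL/\rho))$, and each $c_a$ is such a sign function;
- $\|p_a\|\le2\sqrt J$, and $p_a$ is a combination of the $g_l$ of weight at most $\sqrt J/\rho$;
- $\|\Pi g_l-g_l\|\le2\sqrt J(n+1)\rho$ for every $l$.

*Proof.* Write $g_\theta=\sum_l\theta_lg_l$. Maintain a list of pairs $(c_a,z_a)$ and the matrix $V=\rho^2I+\sum_az_az_a^\top$.

For each column $\theta$ of $V^{-1/2}$, obtain the vector $z$ for $c=\mathrm{sign}(g_\theta)$. If $z^\top\theta>1$, add $(c,z)$ to the list and restart. Each addition has $z^\top V^{-1}z>1$, so it at least doubles $\det V$. Therefore $2^n\le(1+4nJL^2/\rho^2)^J$, which bounds $n$.

At termination, each column satisfies $\|g_\theta\|\le z^\top\theta+\rho\|\theta\|_2\le2$. It follows that $\|g_\theta\|\le2\sqrt J\|V^{1/2}\theta\|_2$ for every $\theta$.

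Put $p_a=g_{V^{-1}z_a}$. The bounds on $p_a$ follow from $\|V^{-1/2}z_a\|_2\le1$. Finally, $\Pi g_l-g_l=g_\theta$ with
$$V\theta=\sum_az_a\big(c_a(g_l)-z_{a,l}\big)-\rho^2e_l ,$$
so $\|V^{1/2}\theta\|_2\le(n+1)\rho$. ∎

### C.3 Segment Functions Are Short Products of Observable Ones

**Lemma 5.** With probability $1-\delta/4$, the following holds for every $\ell\le H$. Each segment function of length $\ell$ is within $\lesssim\lambda$ of a combination, of weight $\lesssim\lambda^{-14}$, of tensor products of at most eight factors. Each factor is a letter, a slice of some $v_k$, or some $R_k$, with $k\le\ell$.

*Proof. Step 1: a consequence of gluing.* Let $\eta\in\{\lambda,\lambda^3\}$. Let $(f,g)$ be $(K,\eta)$-regular, with $\|f\|\le1$, with $K,\|g\|\lesssim1$, and with both ranks at most $2d$ at every cut.

At each cut, choose prefix slices of $f$ of maximum volume. There are at most $2d$ of them, and they express every prefix slice with coefficients in $[-1,1]$. Apply Lemma 4 to them with $\rho=\eta$ and exact inner products. Do the same for suffix slices.

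The resulting operators satisfy Lemma 3 with $\Lambda\lesssim1$. Expanding $\mathrm{Glue}(F,B)g$, with the free letter written in indicators, gives:

> (∗) $g$ is within $\lesssim\eta$ of a combination, of weight $\lesssim\eta^{-2}$, of products of at most one prefix slice of $f$, one letter and one suffix slice of $f$.

*Step 2: two derivatives.* Let $\partial_{jj'}$ denote differentiation in $M(x_0)_{jj'}$, with $\xi_j$ absorbing the change. By Lemma 2 and the second identity in (3), with probability $1-\delta/4$ the following pairs are all regular with $K\lesssim1$, at every length up to $H$:

- $(v,b_i)$ at scale $\lambda^3$;
- $(b_i,\partial_{jj'}b_i)$ at scale $\lambda$.

The function $\partial_{jj'}b_i$ has rank at most $2d$ and norm at most $H+1$ at each such length.

By (∗), $b_i$ is within $\lesssim\lambda^3$ of a combination of weight $\lesssim\lambda^{-6}$ of three-factor products. The same holds for its prefix and suffix slices. Indeed, applying a unit functional to one end of a product removes some factors and replaces at most one other by a slice of itself. A slice of a slice is again a slice.

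Apply (∗) to the second pair, and substitute these approximations for the two slices of $b_i$. Then $\partial_{jj'}b_i$ is within $\lesssim\lambda+\lambda^{-2}\lambda^3\lesssim\lambda$ of a combination of weight $\lesssim\lambda^{-14}$. Its products have at most seven factors, each a letter or a slice of $v$.

*Step 3: renewal.* The product rule gives $\partial_{jj'}b_i=m_{ij}*(x_0*b_{j'}-1)$. Since $\sum_{j'}\zeta_{j'}b_{j'}=v$ and $(1-x_0*v)*R=1$,
$$m_{ij}=-\Big(\sum_{j'}\zeta_{j'}\,\partial_{jj'}b_i\Big)*R .$$
Substitute the approximation from Step 2. This adds one factor, and multiplies the error and the weight by at most $H+1$. ∎

### C.4 Algorithm

**Algorithm 2.** We keep a *dictionary* of functions, which initially contains the letters. We also build operators $\Pi_k=\sum_ac_a^k(\cdot)p_a^k$ on $E_k$, starting from $\Pi_0=1$. For $\ell=1,\dots,H$, do the following.

**1. Estimate.** Use fresh strings to estimate, to accuracy $\tau$, all numbers $c_a^{\ell-1}(v_{\ell-1})$ and $c_a^{\ell-1}(u_{\ell-1})$. Use them as coefficients of the $p_a^{\ell-1}$ to form $\hat v_{\ell-1}$ and $\hat u_{\ell-1}$.

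For each split $\ell=k_1+k_2+k_3$ with $1\le k_2<\ell$, also estimate to accuracy $\tau$ the entries
$$W_{(a,c),b}=\langle c_a^{k_1}\otimes c_b^{k_2}\otimes c_c^{k_3},\,v_\ell\rangle .$$

**2. Build a sampler.** Define a process $q$ as follows. At a prefix $w$, it stops or continues with weights $\hat v(w)_+$ and $(\hat u(w)-\hat v(w))_+$. If it continues, it picks the letter $x$ with weight $\hat u(wx)_+$. If all weights in a decision vanish, it chooses uniformly.

This defines prefix and string probabilities $u_k^q$ and $v_k^q$ for $k<\ell$. Let $R^q$ be the renewal series of $v^q$. Add $R_\ell^q$ to the dictionary.

**3. Add slices.** For each split, let $n$ be the number of rows of $\hat W$, and let the columns of $U$ be its top $d^2$ left singular vectors (all of them, if there are fewer). Put
$$z_{ac}=\sum_b\hat W_{(a,c),b}\,p_b^{k_2},\qquad h_e=\frac1n\sum_{a,c}U_{(a,c),e}\,z_{ac}.$$
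Clip each $h_e$ pointwise to $[-u_{k_2}^q/\kappa,\ u_{k_2}^q/\kappa]$ and add it to the dictionary.

**4. Project.** List all tensor products of at most 143 dictionary elements with total length $\ell$. Apply Lemma 4 to them with $\rho=\lambda^{240}$ to obtain $\Pi_\ell$.

Output $q$, modified to return a fixed string if it has not stopped by length $H-1$.

### C.5 Correctness

The dictionary has at most $|\mathcal X|+H+d^2H^3$ elements, each of norm at most $1/\kappa$. Hence every $\Pi_k$ has $\lesssim1$ terms and $\|p_a^k\|\lesssim1$. These bounds do not depend on earlier stages, which is why the exponents hidden in $\lesssim$ do not grow.

Condition on the events of C.1 and Lemma 5, and on all estimates being accurate. We prove by induction on $k$ that
$$\|\Pi_km-m\|\le\tau\quad\text{for every segment function }m\text{ of length }k.\tag{6}$$
It holds for $k=0$. Assume it for all $k<\ell$.

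**The sampler is accurate.** By (6), $\hat u_k$ and $\hat v_k$ have error $\lesssim\tau$ for $k<\ell$. For a nonzero vector $y\ge0$ and any $\hat y$, let $\bar y$ be the distribution obtained from $\hat y_+$ as in step 2. Then
$$\|y\|_1\,\big\|\bar y-y/\|y\|_1\big\|_1\le2\|\hat y-y\|_1 .$$
Couple $q$ with the true process one decision at a time and sum this inequality. We get $\|u_k^q-u_k\|,\|v_k^q-v_k\|\lesssim\tau$ for $k<\ell$.

The identity $R^q-R=R*x_0*(v^q-v)*R^q$, together with $\|R_k^q\|\le1$, then gives $\|R_k^q-R_k\|\lesssim\tau$ for $k\le\ell$.

**The dictionary captures all slices.** Fix a split. Writing $f_i=\sum_{i'}\zeta_{i'}m_{i'i}$, we have
$$v_\ell=\sum_{i,j}f_i\otimes m_{ij}\otimes b_j .$$
Every slice for this split is therefore a combination of segment functions with coefficients in $[-1,1]$. In particular, it is bounded pointwise by $\sum_{i,j}m_{ij}\le u/\kappa$. Also, $W$ has rank at most $d^2$.

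By (6), $z_{ac}$ is within $\lesssim\tau$ of the slice $c_a^{k_1}v_\ell\,c_c^{k_3}$. Hence $h_e$ is within $\lesssim\tau$ of a function bounded by $u/\kappa$, and clipping moves it by $\lesssim\tau$.

Since $\|\hat W-UU^\top\hat W\|_F\le\|\hat W-W\|_F\lesssim\tau$, each $z_{ac}$ is within $\lesssim\tau$ of $n\sum_eU_{(a,c),e}h_e$.

Finally, by (6) at lengths $k_1$ and $k_3$, an arbitrary slice $\alpha v_\ell\beta$ is within $\lesssim\tau$ of
$$\sum_{a,c}\alpha(p_a^{k_1})\,\beta(p_c^{k_3})\;c_a^{k_1}v_\ell\,c_c^{k_3}.$$
Thus every slice of $v_\ell$ is within $\lesssim\tau$ of a dictionary combination of weight $\lesssim1$. Earlier stages give the same for $v_k$ with $k<\ell$.

**Error reduction.** Substitute these approximations into Lemma 5. Because $\lambda^{-14}\tau=\lambda$, each segment function of length at most $\ell$ has an approximation $\hat m_{ij}$ with error $\lesssim\lambda$. This approximation is a combination, of weight $\lesssim\lambda^{-14}$, of products of at most eight dictionary elements.

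Regard $m=(m_{ij})$ and $\hat m$ as matrix-valued series truncated at length $\ell$, both equal to $I$ at length zero. Let $M$ be the length-one part of $m$, so that $m$ is the inverse of $I-M$ under $*$. Put
$$\mathcal E=I-\hat m*(I-M)=(m-\hat m)*(I-M).$$
Its entries have norm $\lesssim\lambda$, and $m=\hat m+\mathcal E*m$. Iterating,
$$m=\sum_{n=0}^{15}\mathcal E^{*n}*\hat m+\mathcal E^{*16}*m .$$

The entries of the last term have norm $\lesssim\lambda^{16}$. Expand the sum using the first expression for $\mathcal E$. Its entries are combinations of weight $\lesssim\lambda^{-224}$ of products of at most $16\cdot8+15=143$ dictionary elements.

Lemma 4 now gives, for every segment function of length $\ell$,
$$\|\Pi_\ell m_{ij}-m_{ij}\|\lesssim\lambda^{16}+\lambda^{-224}\lambda^{240}\lesssim\lambda^{16}.$$
For a sufficiently large absolute $C_0$, this is at most $\lambda^{15}=\tau$. This proves (6).

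The total variation error of the output is at most $\sum_{k<H}\|v_k^q-v_k\|+\epsilon/4$. This is at most $\epsilon$ for large $C_0$.

### C.6 Running Time

**Evaluation.** The algorithm defines polynomially many functions, each from earlier ones. To evaluate them at a word $w$, tabulate all of them, in order of definition, on every substring of $w$ with its last letter replaced arbitrarily. There are $O(H^2|\mathcal X|)$ such words.

Products, linear combinations, signs and clipping need only earlier entries of this table. The same is true of the normalizations defining $u^q$ and $v^q$, and of the recursion $R^q=1+R^q*x_0*v^q$. Evaluation therefore takes polynomial time, and so does sampling from $q$.

**The calls in Lemma 4.** Each dictionary element is bounded by $1/\kappa$ times a letter indicator, some $u_k^q$, or some $R_k^q$. These are sub-probability distributions that we can evaluate.

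We can also sample them, reporting failure with the missing probability. For $u_k^q$, run $q$ for $k$ letters. For $R_k^q$, concatenate independent outputs of $q$, each preceded by $x_0$, and succeed if one ends exactly at length $k$.

Each product $g$ in step 4 therefore satisfies $|g|\le\kappa^{-143}\nu$, for a sub-probability $\nu$ that we can sample and evaluate. The number $c(g)$ is the mean of $c(w)g(w)/\nu(w)$ under this sampler, with failures counted as zero. By Hoeffding's inequality, polynomially many draws give the accuracy that Lemma 4 requires.

**Data.** Each quantity in step 1 is the mean of a function of a sampled string with values in $[-1,1]$. Polynomially many strings therefore suffice.

There are polynomially many estimates in all, and we make their total failure probability at most $\delta/2$. The two events on the perturbation each fail with probability at most $\delta/4$. This proves Theorem 4. ∎
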